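\documentclass[pre,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\Tr{\mathrm{Tr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\atanh}{atanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Bethe approximations with correlations determined by linear response:\\
existence of solutions, and bounds for ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A region based free energy can be corrected by multipliers, chosen so that the covariances of the beliefs equal those found by linear response. Whether such multipliers exist has been an open question. We prove that they do for every finite graphical model with finite alphabets and strictly positive weights, at every temperature. We assume that regions of two or more variables have positive counting numbers, and that the constraints are those on all pairs of distinct variables sharing a region. This covers the Bethe approximation on any factor graph, where we also prove existence for the single-variable constraints taken alone. The solution is a strict local minimum and can be given all the symmetries of the problem. For uniform zero-field Ising ferromagnets on vertex- and edge-transitive graphs, the symmetric Bethe solution with pair constraints is unique, and its nearest neighbor correlation lies between the paramagnetic Bethe value and the exact one. For finite range models in one and two dimensions, translation invariant Bethe solutions have bounded susceptibility at every positive temperature.
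\end{abstract}

\maketitle

\section{Introduction: Linear response constraints in region based methods}

The Bethe approximation and the cluster variational method~\cite{Pelizzola,YFW} estimate a covariance in two ways: from the beliefs, or from the linear response (LR) of the beliefs to a field~\cite{WellingTeh}. On graphs with loops the two estimates disagree. Forcing such estimates to agree is the idea behind the self-consistent Ornstein--Zernike approximation~\cite{DickmanStell} and the adaptive TAP equations~\cite{OpperWinther}. Raymond and Ricci-Tersenghi~\cite{RRT} brought it to region based free energies, by constraining the covariances of distinct variables. Constraints on variances were introduced in~\cite{YasudaTanaka,RRTcorrecting}, and general discrete models are treated in~\cite{RRTjmlr}.

These methods lack a guarantee that the uncorrected ones have. The Bethe equations always have a solution, because a fixed function is being minimized~\cite{YFW}. In the corrected equations the location of the minimum must agree with the Hessian there, and this argument is lost. Feasibility is singled out as a main open point in~\cite{RRT}. It is again left open in general in~\cite{RRTjmlr}, where non-existence is suggested as a likely cause of algorithmic failures. Two numerical findings of~\cite{RRT} also call for proof. On ferromagnetic lattices the corrected method underestimates correlations that standard LR overestimates, and on the triangular lattice it shows no continuous transition.

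We prove that the corrected Bethe approximation has a solution for every discrete model with positive weights, under either family of constraints. For pair constraints we prove the same for all region choices with positive counting numbers. We then establish the two numerical findings at the Bethe level, the first of them for nearest neighbors.

Consider $N$ variables $\sigma_i$, each with between $2$ and $q$ states, and a family $\mathcal R$ of regions, which are sets of at least two variables. The Hamiltonian is
\begin{equation}
\beta\mathcal H(\sigma)=\sum_{R\in\mathcal R}E_R(\sigma_R)+\sum_iE_i(\sigma_i)\;,
\end{equation}
with arbitrary finite real $E_R$ and $E_i$. Beliefs $b_R$, $b_i$ are strictly positive probability distributions, and $b_R$ has marginal $b_i$ for each $i\in R$. One may also require chosen pairs of regions to agree on chosen common subsets. If no such requirement is added we say the approximation is of \emph{Bethe type}. We write $\Tr$ for a sum over states and $\tr$ for a matrix trace. The free energy, in units of the temperature, is
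\begin{equation}
F(b)=\sum_R\Tr\big[b_R(E_R+c_R\log b_R)\big]+\sum_i\Tr\big[b_i(E_i+c_i\log b_i)\big]\;,
\qquad c_i=1-\sum_{R\ni i}c_R\;.
\end{equation}
The Bethe approximation on a factor graph is the case of Bethe type with all $c_R=1$. The numbers $c_i$ are typically negative, and $F$ need not be convex.

Let $\Omega$ be the set of pairs of distinct variables that share a region. Each pair is assigned to one region containing it, whose belief defines the marginal $b_{ij}$. Let the vector $\phi_i(\sigma_i)$ list a basis of the functions of $\sigma_i$ modulo constants; for Ising spins one may take $\phi_i=\sigma_i$. The block matrix $C(b)$ holds the covariances of the beliefs. Its block $C_{ij}$ is the covariance of $\phi_i$ and $\phi_j$ under $b_{ij}$ for $ij\in\Omega$, its block $C_{ii}$ is the covariance of $\phi_i$ under $b_i$, and the other blocks vanish. For a symmetric block matrix $\lambda$ of multipliers, the corrected free energy is
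\begin{equation}
F_\lambda(b)=F(b)+\tfrac12\tr[\lambda\, C(b)]\;. \label{eq:Flambda}
\end{equation}
At a local minimum with positive definite Hessian, add $-\sum_jh_j\cdot\phi_j$ to $\beta\mathcal H$, keeping $\lambda$ fixed. The LR matrix is $\chi_{ij}=\partial\,\Tr[b_i\phi_i]/\partial h_j$ at $h=0$. There are two families of constraints:
\begin{align}
\text{off-diagonal:}&\quad \chi_{ij}=C_{ij}\ \text{ for all } ij\in\Omega\;, \label{eq:off}\\
\text{on-diagonal:}&\quad \chi_{ii}=C_{ii}\ \text{ for all } i\;. \label{eq:on}
\end{align}
In each case $\lambda$ is supported on the constrained blocks. A \emph{solution} is a pair $(b,\lambda)$ such that $b$ is a stationary point of $F_\lambda$, the Hessian there is positive definite, and the constraints hold. This does not depend on the bases $\phi_i$. The method of~\cite{RRT} for the direct problem uses~\eqref{eq:off}, and that of~\cite{YasudaTanaka} uses~\eqref{eq:on}.

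\section{A general existence result}

By a symmetry we mean a relabeling of variables and states that preserves the Hamiltonian and all the choices defining the approximation.

\begin{theorem}\label{thm:exist}
Let $c_R>0$ for all $R\in\mathcal R$. Impose either the off-diagonal constraints~\eqref{eq:off} or, for an approximation of Bethe type, the on-diagonal constraints~\eqref{eq:on}.
\begin{enumerate}
\item[(a)] For every Hamiltonian there is a solution. It can be chosen invariant under all symmetries.
\item[(b)] For every $\mathcal H$ and $\beta_1<\infty$, the solutions with $\beta\in[0,\beta_1]$ form a compact set. One of its connected components contains a solution for every $\beta\in[0,\beta_1]$.
\item[(c)] For Lebesgue almost every Hamiltonian the number of solutions is finite and odd. One of them is joined to the minimizer of a convex problem by a smooth curve of zeros of the homotopy~\eqref{eq:homotopy}.
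\end{enumerate}
\end{theorem}

Nothing is assumed about loops, frustration, fields or the strength of the interactions. By (b), the multipliers of a solution cannot diverge at a positive temperature. By (a), a pairwise Ising model in zero field has a stable unmagnetized solution at every temperature, which is false for the uncorrected Bethe approximation.

The proof reverses the usual order of calculation, and determines $\lambda$ from $b$. Given the beliefs, the constraints are the optimality conditions of a strictly concave log-determinant problem, as in Gaussian covariance selection~\cite{Dempster}. They therefore define a smooth function $\lambda(b)$ (Appendix~\ref{app:lambda}). What remains is the equation $\nabla F_{\lambda}(b)=0$ at $\lambda=\lambda(b)$. We treat it by the Brouwer degree (Appendix~\ref{app:degree}), as Watanabe and Fukumizu treated the uncorrected Bethe equations~\cite{WF}.

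The main work is to prevent solutions from escaping to the boundary of the space of beliefs (Appendix~\ref{app:apriori}). For the off-diagonal constraints this rests on two estimates of the single quantity $-\tr[\lambda C]$. Stationarity shows that it controls the distance to the boundary, and that it grows at least linearly with the size of $\lambda$. The log-determinant problem shows that it grows at most logarithmically with the size of $\lambda$. Hence it is bounded.

Part (a) does not extend to negative counting numbers, or to both families of constraints at once. The following examples are derived in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:limits}
Consider the Ising ferromagnet in zero field with uniform coupling $K=\beta J$.
\begin{enumerate}
\item[(a)] On the periodic triangular lattice, the triangular plaquette approximation with constraints~\eqref{eq:off} has no homogeneous unmagnetized solution for $K\ge\frac12\log2=0.3465\ldots$.
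\item[(b)] On a single triangle, the Bethe approximation with both~\eqref{eq:off} and~\eqref{eq:on} has no homogeneous unmagnetized solution for large $K$.
\end{enumerate}
\end{proposition}

The first breakdown was reported in~\cite{RRT}, with the numerical value $0.35$. A breakdown of the second kind was observed on the triangular lattice in~\cite{RRTcorrecting}.

\section{Comparison with exact results}

\subsection{Ferromagnets on arbitrary graphs}

Take Ising spins in zero field on a finite graph, with couplings $K_{ij}=\beta J_{ij}$ on the edges. Use the Bethe approximation with off-diagonal constraints. Unmagnetized beliefs are described by the edge correlations $C_{ij}\in(-1,1)$, and stationarity gives $\lambda_{ij}=K_{ij}-\atanh C_{ij}$. The inverse response is then the matrix $\Theta(C)$, written $\Phi^B-\beta J$ in~\cite{RRT}. Its non-zero entries are
\begin{equation}
\Theta_{ii}=1+\sum_{j\sim i}\frac{C_{ij}^2}{1-C_{ij}^2}\;,\qquad
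\Theta_{ij}=-K_{ij}+\atanh C_{ij}-\frac{C_{ij}}{1-C_{ij}^2}\quad(j\sim i)\;. \label{eq:Theta}
\end{equation}
Unmagnetized solutions are the $C$ for which $\Theta(C)\succ0$ and $[\Theta(C)^{-1}]_{ij}=C_{ij}$ on the edges.

Let $\Gamma_{ij}=\langle\sigma_i\sigma_j\rangle$ be the exact correlation matrix. For ferromagnets it satisfies the consistency equations as inequalities (Appendix~\ref{app:ferro}).

\begin{theorem}\label{thm:ferro}
For a zero-field Ising model on any finite graph, with $K_{ij}>0$ on the edges, $\Theta(\Gamma)$ is positive definite and
\begin{equation}
0\le[\Theta(\Gamma)^{-1}]_{ij}\le\Gamma_{ij}\qquad\text{for all }i,j\;.
\end{equation}
\end{theorem}

The upper bound is an equality on trees. The matrix $\Theta(\Gamma)$ is the one that appears in the inverse problem with exact data and known graph. The theorem shows that it stays stable at all temperatures, even where the standard paramagnetic Bethe Hessian is indefinite.

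\subsection{Direct problem on homogeneous graphs}

\begin{theorem}\label{thm:homog}
Let the graph be finite, connected, vertex-transitive and edge-transitive, with degree $z$, zero field and uniform coupling $K>0$. The Bethe approximation with off-diagonal constraints has exactly one unmagnetized solution with $C_{ij}=\hat c$ on all edges. It satisfies
\begin{equation}
\tanh K\ \le\ \hat c\ \le\ \Gamma_{nn}\;, \label{eq:sandwich}
\end{equation}
where $\Gamma_{nn}$ is the exact nearest neighbor correlation.
\end{theorem}

The proof is in Appendix~\ref{app:homog}, and shows that $\hat c$ can be found by bisection. The uncorrected paramagnetic belief is $\tanh K$, so the correction moves it towards the exact value and never past it.

When $(z-1)\tanh K<1$, the standard LR estimate is a sum over non-backtracking walks, and is known to be at least $\Gamma_{nn}$~\cite{Fisher,SKZ}. Thus the standard and corrected responses bracket the exact value, in agreement with the numerical findings of~\cite{RRT}. Integrating~\eqref{eq:sandwich} also gives a bound on the partition function,
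\begin{equation}
\frac1N\log Z\ \ge\ \log2+\frac z2\int_0^K\hat c(K')\,dK'\;.
\end{equation}
In the paramagnetic phase of the Bethe approximation this is at least as strong as Ruozzi's bound~\cite{Ruozzi}, which has $\tanh K'$ in place of $\hat c(K')$.

\subsection{Critical behaviour}

In low dimension the constraints remove the true critical point along with the spurious one. This holds for any finite range interaction.

\begin{theorem}\label{thm:2d}
On $(\mathbb Z/L\mathbb Z)^d$ with $d\le2$, fix a translation invariant finite range Hamiltonian and a temperature. Fix a translation invariant approximation of Bethe type, with $c_R>0$ and regions of diameter at most $D$, and let $L>2D$. Impose either~\eqref{eq:off} or~\eqref{eq:on}. Then $\|\chi\|$ is bounded, uniformly in $L$ and over all translation invariant solutions.

For Ising spins with pair regions and zero field there is $m_0>0$, independent of $L$, such that every such solution has magnetization $m=0$ or $|m|\ge m_0$. Both bounds are uniform on bounded intervals of $\beta$.
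\end{theorem}

A translation invariant magnetized solution can therefore only appear discontinuously in two dimensions. The mechanism is the one that removes the transition of the spherical model~\cite{BerlinKac}; see Appendix~\ref{app:2d}. In higher dimension there is a critical point, which can be located exactly (Appendix~\ref{app:homog}).

\begin{proposition}\label{prop:3d}
Take the solution of Theorem~\ref{thm:homog} on the periodic hypercubic lattice with $d\ge3$ and $z=2d$. Let $G$ be the expected number of visits to its starting point, counting time zero, of simple random walk on $\mathbb Z^d$. Define $c_*\in(0,1)$ and $K_*$ by
\begin{equation}
c_*\,\frac{1+(z-1)c_*^2}{1-c_*^2}=G-1\;,\qquad K_*=\frac1z+\atanh c_*-\frac{c_*}{1+c_*}\;.
\end{equation}
As $L\to\infty$ the susceptibility $\sum_j\chi_{ij}$ stays bounded if $K<K_*$, and diverges if $K\ge K_*$.
\end{proposition}

For the cubic lattice $K_*\approx0.252$, whereas the accepted numerical value of the critical coupling is about $0.222$.

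\section{Discussion and Conclusion}

At the Bethe level, consistency with linear response can always be achieved for either family of constraints alone, provided the weights are positive. If an iterative scheme fails in this setting, the cause lies in the scheme or in the branch being followed. Theorem~\ref{thm:exist}(c) supplies, for almost every model, a path that does lead to a solution.

Several things are not claimed. The solutions are local minima of $F_\lambda$, and we do not show that they are global ones. We give no bound on the time needed to follow the path. Uniqueness is proved only within the symmetric class of Theorem~\ref{thm:homog}; coexisting solutions were found numerically in~\cite{RRT}. The bound~\eqref{eq:sandwich} concerns nearest neighbors on homogeneous graphs only. Finally, existence does not imply accuracy, as Theorem~\ref{thm:2d} shows near a two-dimensional critical point.

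The natural next question is which region graphs with negative counting numbers are always solvable. Proposition~\ref{prop:limits} shows that the answer must depend on the region graph, at least for symmetric solutions.

\appendix

\section{Multipliers as functions of beliefs}\label{app:lambda}

Assume $c_R>0$. The beliefs form a bounded convex set $\mathcal B$, open in its affine hull. Fix $b\in\mathcal B$, and choose the components of $\phi_i$ to be centered and orthonormal under $b_i$. Then $C_{ii}=I$, and all blocks of $C$ have operator norm at most $1$. Let $B_R$ be the covariance matrix of $(\phi_i)_{i\in R}$ under $b_R$; its diagonal blocks are identities. Matrices indexed by $R$ are extended by zero to size $n\times n$, where $n\le qN$ is the total number of components.

For a tangent direction $\eta$ put $v_i=\Tr[\eta_i\phi_i]$, so that $\Tr[\eta_i^2/b_i]=|v_i|^2$. The second derivative of $F_\lambda$ along $\eta$ is $Q(\eta)-v^T\lambda v$, where
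\begin{equation}
Q(\eta)=|v|^2+\sum_Rc_R\Big(\Tr[\eta_R^2/b_R]-|v_R|^2\Big)\;. \label{eq:Q}
\end{equation}
We will often use the direction $\eta^{i,a}$ that resets variable $i$ to the state $a$:
\begin{equation}
\eta^{i,a}_i=\delta_a-b_i\;,\qquad \eta_R^{i,a}=\delta_a\otimes b_{R\setminus i}-b_R\quad(R\ni i)\;, \label{eq:reset}
\end{equation}
with all other components zero. Here $b_{R\setminus i}$ is the marginal of $b_R$. Resetting commutes with marginalization, so $\eta^{i,a}$ is a tangent direction.

These directions show that $\eta\mapsto v$ is onto. Also $Q$ is positive definite on the subspace $v=0$. We may therefore define a symmetric matrix $P=P(b)$, smooth in $b$, by
\[
v^TPv=\min\{Q(\eta):\ \eta\text{ has the given }v\}\;.
\]
It is a Schur complement of $Q$. Hence the Hessian of $F_\lambda$ is positive definite exactly when $\Theta=P-\lambda\succ0$, and then $\chi=\Theta^{-1}$.

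For an approximation of Bethe type the regions are minimized independently. The Cauchy--Schwarz inequality, which is attained when $\eta_R/b_R$ is linear in the $\phi_i$, then gives
\begin{equation}
P=I+\sum_Rc_R\,(B_R^{-1}-I_R)\;. \label{eq:PBethe}
\end{equation}
For unmagnetized Ising beliefs this yields~\eqref{eq:Theta}.

In general we use $\Tr[\eta_R^2/b_R]\ge2\Tr[\eta_Rf]-\Tr[b_Rf^2]$ with $f=\sum_{i\in R}v_i\cdot\phi_i$. The right side equals $2|v_R|^2-v_R^TB_Rv_R$. Inserting this in~\eqref{eq:Q} gives
\begin{equation}
P+X^0\succeq I\;,\qquad X^0=\sum_Rc_R(B_R-I_R)\;. \label{eq:X0}
\end{equation}
Note that $X^0$ is supported on the off-diagonal blocks $ij\in\Omega$.

\begin{lemma}\label{lem:lambda}
For either family of constraints and every $b\in\mathcal B$, there is exactly one $\lambda=\lambda(b)$, supported on the constrained blocks, such that $P-\lambda\succ0$ and $(P-\lambda)^{-1}$ equals $C$ on those blocks. It is smooth in $b$. The matrix $X=-\lambda(b)$ maximizes
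\begin{equation}
\log\det(P+X)-\tr[XC] \label{eq:logdet}
\end{equation}
among symmetric $X$ with this support and $P+X\succ0$.
\end{lemma}

\begin{proof}
The function~\eqref{eq:logdet} has negative definite Hessian in $X$, and its stationarity conditions are the constraints. In the off-diagonal case its domain contains $X^0$. The domain is bounded, because the diagonal blocks of the positive matrix $P+X$ are fixed, and the function tends to $-\infty$ at the boundary. In the on-diagonal case the domain contains large multiples of $I$. The function is $\log\det\Theta-\tr\Theta$ plus a constant, which has compact superlevel sets. In both cases there is a unique maximizer, and it is smooth by the implicit function theorem.
\end{proof}

\section{Derivation of the bounds on stationary points}\label{app:apriori}

Let $r$ bound the size of a region, and let $\Delta$ bound the number of regions containing a variable. Let $\omega$ bound, for each $i$, the sum of the oscillations (maximum minus minimum) of $E_i$ and of the $E_R$ with $R\ni i$. We write $\kappa$ for positive constants that depend only on $q,r,\Delta,\omega$ and on positive upper and lower bounds for the $c_R$. Their values may change from line to line.

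\begin{lemma}\label{lem:apriori}
Assume the hypotheses of Theorem~\ref{thm:exist}. Let $t\in[0,1]$, and let $b$ be a stationary point of $F_{t\lambda}$, where $\lambda$ is held fixed at the value $\lambda(b)$. Then all entries of $b$ are at least some $\varepsilon>0$ that depends only on $N$ and on the parameters listed above. If the constraints are on-diagonal, or if $b$ is invariant under a group of symmetries transitive on the variables, then $\varepsilon$ does not depend on $N$.
\end{lemma}

We prove this separately for the two families, writing $X=-\lambda(b)$. Put $\ell_R=\log(b_R/\prod_{j\in R}b_j)$, and let $E(\eta)$ be the change of the energy along $\eta$. The derivative of $F$ along $\eta$ is
\begin{equation}
dF(\eta)=E(\eta)+\sum_Rc_R\Tr[\eta_R\ell_R]+\sum_i\Tr[\eta_i\log b_i]\;. \label{eq:dF}
\end{equation}
The direction $\eta_R^{i,a}$ has zero marginal on $R\setminus i$. Against it, $\ell_R$ may therefore be replaced by $\log(b_R/b_ib_{R\setminus i})$. This gives
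\begin{equation}
dF(\eta^{i,a})=E(\eta^{i,a})+S_i+\log b_i(a)-\sum_{R\ni i}c_R\big[D_{R,i}(a)+I_{R,i}\big]\;. \label{eq:dFreset}
\end{equation}
Here $S_i\le\log q$ is the entropy of $b_i$, and $I_{R,i}\ge0$ is the mutual information between $\sigma_i$ and $\sigma_{R\setminus i}$ under $b_R$. The remaining term is the relative entropy
\[
D_{R,i}(a)=\sum_yb_{R\setminus i}(y)\log\frac{b_{R\setminus i}(y)}{b_R(y\,|\,\sigma_i=a)}\ \ge0\;.
\]
Also $|E(\eta^{i,a})|\le\omega$.

\subsection{Off-diagonal constraints}

For $ij\in\Omega$ let $x_{ij}(a,a')=\phi_i(a)^TX_{ij}\phi_j(a')$. This function has mean zero in $a$ under $b_i$, and mean zero in $a'$ under $b_j$. Since the $\phi_i$ are centered, stationarity reads
\begin{equation}
dF(\eta)=t\sum_{ij\in\Omega}\Tr[\eta_{ij}x_{ij}]\qquad\text{for all tangent }\eta\;, \label{eq:stat}
\end{equation}
where each pair is counted once. Define
\[
u_i=\sum_{j:\,ij\in\Omega}\Tr[b_{ij}x_{ij}]\;,\qquad T_i=tu_i+\log q+\omega\;,\qquad \bar T=\frac1N\sum_iT_i\;.
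\]
Then $\sum_iu_i=\tr[XC]$.

\emph{Step 1: $T_i$ controls the beliefs.} For $\eta=\eta^{i,a}$ the right side of~\eqref{eq:stat} is $-tu_i$. By~\eqref{eq:dFreset}, for every $a$,
\begin{equation}
\log\frac1{b_i(a)}+\sum_{R\ni i}c_RD_{R,i}(a)\le T_i\;. \label{eq:T}
\end{equation}
All terms on the left are non-negative. In particular $T_i\ge0$.

\emph{Step 2: $\bar T$ controls the multipliers linearly.} For a full configuration $\sigma$, take $\eta=\delta_\sigma-b$ in~\eqref{eq:stat}. We have $\Tr[b_R\ell_R]\ge0$, and $\ell_R(\sigma)\le\sum_{j\in R}T_j$ by~\eqref{eq:T}. Using~\eqref{eq:dF} and $t\tr[XC]\le N\bar T$, we get
\begin{equation}
t\sum_{ij\in\Omega}x_{ij}(\sigma_i,\sigma_j)
\le\frac t2\tr[XC]+N(\omega+\log q)+\sum_Rc_R\sum_{j\in R}T_j
\le\kappa N(1+\bar T)\;. \label{eq:pin}
\end{equation}

Let $x_{ij}^+\ge0$ be the maximum of $x_{ij}$. Call a set of pairs of $\Omega$ separated if no two of them share a variable or are joined by a pair of $\Omega$. The graph $\Omega$ has degree at most $r\Delta$, so a greedy coloring splits it into at most $2(r\Delta)^2$ separated sets.

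Given a separated set, put each of its pairs in a state maximizing $x_{ij}$, and draw every other variable $\sigma_k$ independently from $b_k$. Every other pair of $\Omega$ has a random endpoint, so its term in~\eqref{eq:pin} has mean zero. Averaging~\eqref{eq:pin}, and summing over the separated sets, gives $t\sum_{ij}x_{ij}^+\le\kappa N(1+\bar T)$.

If $x_{ij}(a,a')<0$, the two mean zero conditions give $b_j(a')|x_{ij}(a,a')|\le x_{ij}^+$ and $b_i(a)|x_{ij}(a,a')|\le x^+_{ij}$. Both inequalities are trivial if $x_{ij}(a,a')\ge0$. Thus the Frobenius norm of $X_{ij}$ obeys
\[
\|X_{ij}\|_F^2=\sum_{a,a'}b_i(a)b_j(a')x_{ij}(a,a')^2\le q^2(x_{ij}^+)^2\;.
\]
Write $\|\cdot\|_1$ for the sum of singular values. Summing over blocks, and using $\|X^0\|_1\le\kappa N$, we find
\begin{equation}
t\,\|X-X^0\|_1\le\kappa N(1+\bar T)\;. \label{eq:linear}
\end{equation}

\emph{Step 3: the multipliers control $\bar T$ sublinearly.} Compare the maximizer $X$ of~\eqref{eq:logdet} with $X^0$. Apply the arithmetic--geometric mean inequality to the eigenvalues of $(P+X^0)^{-1}(P+X)$, which are positive, and use~\eqref{eq:X0}:
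\[
\tr[XC]-\tr[X^0C]\le\log\frac{\det(P+X)}{\det(P+X^0)}
\le n\log\Big(1+\frac{\|X-X^0\|_1}{n}\Big)\le\sqrt{n\,\|X-X^0\|_1}\;.
\]
Now multiply by $t$, and use $t\le\sqrt t$, $|\tr[X^0C]|\le\kappa N$ and~\eqref{eq:linear}. The result is $\bar T\le\kappa+\kappa\sqrt{1+\bar T}$. Hence $\bar T\le\kappa$.

\emph{Step 4: conclusion.} Let $T=\max_iT_i$. As all $T_i\ge0$, we have $T\le\kappa N$. In the transitive case the $T_i$ are equal, and $T\le\kappa$. By~\eqref{eq:T}, $b_i(a)\ge e^{-T}$, and for each $y$
\[
b_{R\setminus i}(y)\log\frac1{b_R(y\,|\,a)}\le D_{R,i}(a)+r\log q\le\frac T{c_R}+r\log q\;.
\]
So if a configuration of $R$ has belief at least $\delta$, any configuration differing from it in one variable has belief at least $\exp[-T-(T/c_R+r\log q)/\delta]$. Some configuration has belief at least $q^{-r}$, and all others are reached from it in at most $r$ changes. This proves the lemma for~\eqref{eq:off}.

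\subsection{On-diagonal constraints}

Now the approximation is of Bethe type, and the correction in~\eqref{eq:Flambda} depends only on the $b_i$. Varying a single $b_R$ at fixed marginals shows that $b_R$ is $e^{-E_R/c_R}$ times a product of functions of single variables. Hence $b_R$ is within a factor $e^{\pm\omega/c_R}$ of a product distribution, and its marginals are within the same factor of the marginals of that distribution. It follows that
\begin{equation}
\kappa^{-1}\le b_R\Big/\prod_{j\in R}b_j\le\kappa\;. \label{eq:product}
\end{equation}
Therefore $B_R\succeq\kappa^{-1}I_R$, and by~\eqref{eq:PBethe} the blocks of $P$ are bounded by $\kappa$.

The matrix $\chi=(P+X)^{-1}$ is positive definite with $\chi_{ii}=I$, so its blocks have norm at most $1$. The identity $X_{ii}+\sum_jP_{ij}\chi_{ji}=I$ then gives $\|X_{ii}\|\le\kappa$.

Also $P_{ii}+X_{ii}\succeq\chi_{ii}^{-1}=I$. With $O_R=B_R-I_R$ we have $B_R^{-1}-I_R=-O_R+O_RB_R^{-1}O_R$, and the diagonal blocks of $O_R$ vanish. Hence
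\[
-\phi_i(a)^TX_{ii}\phi_i(a)\le\phi_i(a)^T(P_{ii}-I)\phi_i(a)
\le\kappa\sum_{R\ni i}\ \sum_{j\in R\setminus i}\big|(B_R)_{ji}\phi_i(a)\big|^2\;.
\]
Since $\phi_i(\sigma_i)\cdot\phi_i(a)=\delta_{\sigma_i,a}/b_i(a)-1$, the vector $(B_R)_{ji}\phi_i(a)$ is the mean of $\phi_j$ under $b_R$ given $\sigma_i=a$. By~\eqref{eq:product} its norm is at most $\kappa$.

Stationarity along $\eta^{i,a}$ reads $dF(\eta^{i,a})=\frac t2[\phi_i(a)^TX_{ii}\phi_i(a)-\tr X_{ii}]$. We have shown that the right side is at least $-\kappa$. So~\eqref{eq:dFreset} gives $\log b_i(a)\ge-\kappa$. Together with~\eqref{eq:product} this completes the proof of Lemma~\ref{lem:apriori}.

\section{Derivation of Theorem~\ref{thm:exist}}\label{app:degree}

We use the following facts on the Brouwer degree~\cite{Deimling,LS}. Consider a continuous family of maps from a bounded open subset of $\mathbb R^k$ to $\mathbb R^k$, indexed by a compact interval, whose zeros all lie in one compact subset. The degree is then constant along the family. If it is non-zero, there is a connected set of zeros that meets every parameter value. For a smooth map with non-degenerate zeros, the degree is the sum of the signs of the Jacobians at the zeros.

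Choose $s_0\in(0,1]$ with $s_0\sum_{R\ni i}c_R\le1$ for all $i$. For $t\in[0,1]$, replace every $c_R$ by $[s_0+t(1-s_0)]c_R$, and adjust the $c_i$ accordingly. Let $F^t$ and $\lambda^t(b)$ be the resulting free energy and multipliers. Define
\begin{equation}
\Psi_t(b)=\nabla_bF^t_{\mu}(b)\Big|_{\mu=t\lambda^t(b)}\;, \label{eq:homotopy}
\end{equation}
where the gradient is taken at fixed $\mu$. This is a smooth map from $[0,1]\times\mathcal B$ to the linear forms on the tangent space. By Lemma~\ref{lem:lambda}, the zeros of $\Psi_1$ correspond one-to-one to solutions. By Lemma~\ref{lem:apriori}, the zeros of all $\Psi_t$ lie in a compact subset of $\mathcal B$, uniformly over bounded sets of Hamiltonians.

At $t=0$ we have $c_R>0$ and $c_i\ge0$, so $F^0$ has positive definite Hessian. Its minimum over the closure of $\mathcal B$ lies in $\mathcal B$, because $x\log x$ has infinite slope at $0$. Thus $\Psi_0$ has exactly one zero, and its degree is $1$. Hence $\Psi_1$ has degree $1$, and a solution exists.

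The same argument applies to the invariant beliefs, with $\Psi_t$ restricted to invariant directions. If $b$ is invariant then so is $\lambda(b)$, by uniqueness, and so is the linear form $\Psi_1(b)$. An invariant form that vanishes on invariant directions is zero, by averaging over the group. This proves (a). Part (b) follows by applying the facts above to $\Psi_1$, with $\beta\in[0,\beta_1]$ as the parameter.

For (c), write $\Psi_t(b)=E+W_t(b)$, where $E$ is the energy viewed as a linear form and $W_t$ does not depend on the Hamiltonian. The map from Hamiltonians to $E$ is linear and onto. By Sard's theorem, for almost every Hamiltonian $-E$ is a regular value of $W_1$ and of $(t,b)\mapsto W_t(b)$. It is always a regular value of $W_0$. The zeros of $\Psi_1$ are then finite in number, and their signs add up to $1$, so the number is odd. The zero set of~\eqref{eq:homotopy} is a compact one-dimensional manifold with boundary at $t=0$ and $t=1$. It has a single boundary point at $t=0$, so the arc starting there ends at $t=1$. \qed

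\section{Derivation of Proposition~\ref{prop:limits}}\label{app:examples}

(a) Per site there are two triangles, three edges and one vertex, with counting numbers $1$, $-1$ and $1$. The homogeneous unmagnetized beliefs have one parameter, the edge correlation $c\in(-\frac13,1)$. Stationarity in $c$ gives
\[
\lambda=K-\tfrac12\log\frac{1+3c}{1+c}\;.
\]
The direction $\eta_R=b_R\sum_{i\in R}\sigma_i/[1+(|R|-1)c]$ is consistent on all marginals, and raises every magnetization at unit rate. The second derivative of $F_\lambda/N$ along it is
\[
\frac6{1+2c}-\frac6{1+c}+1-6\lambda\;.
\]
This is positive only if
\[
K<k(c)=\tfrac12\log\frac{1+3c}{1+c}+\frac16-\frac c{(1+c)(1+2c)}\;.
\]
The derivative $k'(c)$ has the sign of $c(1+5c+5c^2)$. The only interior local maximum is at $c=(\sqrt5-5)/10$, where $k=0.2989\ldots$. Hence $k(c)<k(1)=\frac12\log2$ on the whole interval.

(b) The constraints force $\chi$ to have diagonal entries $1$ and off-diagonal entries $c\in(-\frac12,1)$. So $[\chi^{-1}]_{12}=-c/[(1-c)(1+2c)]$. The on-diagonal multipliers do not change the off-diagonal entries of~\eqref{eq:Theta}. Equating the two expressions gives
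\[
K=\atanh c-\frac{c^2}{(1-c^2)(1+2c)}\;.
\]
The right side tends to $-\infty$ at both ends of the interval, so it is bounded above. \qed

\section{Derivation of Theorem~\ref{thm:ferro}}\label{app:ferro}

We use two classical results for ferromagnets. Griffiths' inequalities~\cite{Griffiths} give $\Gamma_{ik}\ge\Gamma_{ij}\Gamma_{jk}\ge0$ in zero field, and $\Gamma_{ij}\ge\tanh K_{ij}$ on edges. The GHS inequality~\cite{GHS} states that $\partial^2\langle\sigma_y\rangle/\partial h_j\partial h_k\le0$ when all fields are non-negative.

Fix $i$ and $y$. For each neighbor $j$ of $i$ put
\[
\gamma_j=\Gamma_{ij}\;,\quad w_j=\tanh K_{ij}\;,\quad \xi_j=\atanh\gamma_j-K_{ij}\;,\quad d_j=\Gamma_{jy}-\gamma_j\Gamma_{iy}\;.
\]
Griffiths' inequalities give
\begin{equation}
\xi_j\ge0\;,\qquad 0\le d_j\le\frac{1-\gamma_j^2}{\gamma_j}\,\Gamma_{iy}\;. \label{eq:dj}
\end{equation}
Write $\Theta=\Theta(\Gamma)$ and $M_j=-\Theta_{ij}=\gamma_j/(1-\gamma_j^2)-\xi_j$. Then
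\begin{equation}
[\Theta\Gamma]_{iy}=\Gamma_{iy}\Big(1+\sum_j\gamma_j\xi_j\Big)-\sum_jM_jd_j\;. \label{eq:ThetaGamma}
\end{equation}
For $y=i$ all $d_j$ vanish, so $[\Theta\Gamma]_{ii}\ge1$.

For $y\ne i$, fix $\sigma_i=1$. The remaining spins form a ferromagnet with fields $K_{ij}$ on the neighbors of $i$, in which $\sigma_y$ has mean $\Gamma_{iy}$. Removing the field on $j$ alone multiplies the weights by a constant times $1-w_j\sigma_j$. This lowers the mean of $\sigma_y$ by
\[
\Gamma_{iy}-\frac{\Gamma_{iy}-w_j\Gamma_{jy}}{1-w_j\gamma_j}=M'_jd_j\;,\qquad
M_j'=\frac{w_j}{1-w_j\gamma_j}=\frac{\gamma_j-\tanh\xi_j}{1-\gamma_j^2}\;.
\]
Now switch the fields on one at a time, starting from zero field, where the mean is $0$. By the GHS inequality, the gain from the field on $j$ is at least what it would be with all other fields already on. Therefore
\begin{equation}
\Gamma_{iy}\ge\sum_jM_j'd_j\;. \label{eq:sub}
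\end{equation}

Since $\tanh\xi_j\le\xi_j$, we have $M_j-M_j'\le\xi_j\gamma_j^2/(1-\gamma_j^2)$. By~\eqref{eq:dj}, $(M_j-M_j')d_j\le\gamma_j\xi_j\Gamma_{iy}$. With~\eqref{eq:ThetaGamma} and~\eqref{eq:sub} this gives $[\Theta\Gamma]_{iy}\ge0$. Thus $\Theta\Gamma\ge I$ entrywise.

The off-diagonal entries of $\Theta$ are non-positive, because $\gamma/(1-\gamma^2)\ge\atanh\gamma$ for $\gamma\ge0$. Moreover $\Theta$ maps the positive vector $\Gamma\mathbf 1$ to a positive vector. A symmetric matrix with these two properties is a non-singular M-matrix: it is positive definite, and its inverse has non-negative entries. Multiplying $\Theta\Gamma\ge I$ by $\Theta^{-1}$ gives $\Gamma\ge\Theta^{-1}\ge0$. \qed

\section{Homogeneous solutions}\label{app:homog}

\subsection{Finite graphs: Theorem~\ref{thm:homog}}

Let $A$ be the adjacency matrix. With all edge correlations equal to $c$ we have $\Theta=\Lambda I-MA$, where
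\[
g=\frac{c^2}{1-c^2}\;,\qquad\Lambda=1+zg\;,\qquad M=K+\frac c{1-c^2}-\atanh c\;.
\]
When $\Theta\succ0$, the matrix $\chi=\Theta^{-1}$ takes one value $\chi_0$ on the diagonal and one value $\chi_1$ on the edges. For an edge $iy$,
\begin{equation}
\Lambda\chi_0=1+zM\chi_1\;,\qquad\Lambda\chi_1=M\sum_{j\sim i}\chi_{jy}\;. \label{eq:rows}
\end{equation}
If also $M\ge0$, then $\chi\ge0$ entrywise. A solution is a value of $c$ with $\Theta\succ0$ and $\chi_1=c$.

\emph{Every solution has $c>0$.} Suppose $c\le0$ and $M\ge0$. Then $\chi_1\ge0$ forces $c=0$ and $M=K$, and~\eqref{eq:rows} gives $\chi_1>0$, a contradiction. Suppose $c\le0$ and $M<0$. Then $|M|<|c|g$, so $\Theta\succeq I$, and all entries of $\chi$ lie in $[-1,1]$. Now~\eqref{eq:rows} gives $\Lambda|c|\le z|M|<zg|c|$, again a contradiction.

\emph{Every solution has $c\ge\tanh K$.} Otherwise $M>c/(1-c^2)$. Fix $y$ and let $f_i=c^{\,\mathrm{dist}(i,y)}$. Then $(\Theta f)_y=\Lambda-zMc<1$. A vertex $i\ne y$ has a neighbor closer to $y$, so
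\[
(\Theta f)_i\le f_i\big[\Lambda-M(c^{-1}+(z-1)c)\big]<0\;.
\]
Applying $\chi$ to the positive vector $\delta_y-\Theta f$ gives $\chi_{iy}>f_i$ for all $i$. In particular $\chi_1>c$, which is a contradiction.

\emph{Uniqueness.} For $c\in(0,1)$ we have $M>0$, so $\Theta\succ0$ exactly when $\Lambda>zM$. Since $M'=cg'$ and $\Lambda'=zg'$, the difference $\Lambda-zM$ is increasing in $c$. The admissible values therefore form an interval $(c_0,1)$ with $c_0\ge0$.

At a solution $M\le c/(1-c^2)$, so $\chi_0\le1$ by the first equation in~\eqref{eq:rows}. All entries of $\chi$ are then at most $1$, and the second equation gives $c\Lambda\le zM$. Using $MA\chi=\Lambda\chi-I$, we find at a solution that
\[
\frac{d\chi}{dc}=-g'\,\chi(zI-cA)\chi=-g'\Big[\Big(z-\frac{c\Lambda}M\Big)\chi^2+\frac cM\chi\Big]\le0
\]
entrywise. So $\chi_1-c$ has negative derivative at each of its zeros in $(c_0,1)$. It therefore has at most one zero.

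\emph{Existence and the upper bound.} By Theorem~\ref{thm:ferro}, $\Gamma_{nn}\in(c_0,1)$, and $\chi_1-c\le0$ at $c=\Gamma_{nn}$. As $c\downarrow c_0$ there are two possibilities. If $\Lambda-zM\to0$, then $\chi_1\to\infty$, because the graph is connected. Otherwise $c_0=0$, and $\chi_1$ has a positive limit. In both cases $\chi_1-c>0$ near $c_0$, so there is a zero in $(c_0,\Gamma_{nn}]$. \qed

\subsection{The asymptotic solution: Proposition~\ref{prop:3d}}

Put $s=zM/\Lambda\in(0,1)$, so that the susceptibility is $1/[\Lambda(1-s)]$. Let $p_k^L$ and $p_k$ be the $k$-step return probabilities of simple random walk on the torus and on $\mathbb Z^d$. Then $p_k^L\ge p_k$, with equality for $k<L$. Expanding $\Theta^{-1}$ in powers of $A$, the solution satisfies
\[
c\Lambda(c)=\sum_{k\ge1}s^{k-1}p^L_k\;,\qquad
K=\mathcal K(s,c):=\atanh c-\frac c{1-c^2}+\frac{s\Lambda(c)}z\;.
\]
The functions $c\Lambda(c)$ and $\mathcal K(1,c)$ are increasing on $(0,1)$, and $\mathcal K(1,c_*)=K_*$. Also $c\le\Gamma_{nn}\le\tanh(zK)$, so $\Lambda$ is bounded in $L$.

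Let $(s,c)$ now denote a limit point as $L\to\infty$. If $s<1$, then $c\Lambda(c)=\sum_ks^{k-1}p_k\le G-1$. Hence $c\le c_*$ and $K<\mathcal K(1,c)\le K_*$. If $s=1$, Fatou's lemma gives $c\Lambda(c)\ge G-1$. Hence $c\ge c_*$ and $K=\mathcal K(1,c)\ge K_*$. So all limit points have $s<1$ when $K<K_*$, and all have $s=1$ when $K\ge K_*$. \qed

\section{Derivation of Theorem~\ref{thm:2d}}\label{app:2d}

Here $\kappa$ may also depend on $D$. By Lemma~\ref{lem:apriori}, a translation invariant solution has all beliefs at least $1/\kappa$. We use the same orthonormal basis $\phi_i$ at every site. By~\eqref{eq:PBethe}, $\Theta=P-\lambda$ vanishes outside the diagonal and $\Omega$, and the blocks of $P$ are bounded by $\kappa$.

The diagonal blocks of $\Theta$ are bounded. For~\eqref{eq:off} they equal $P_{ii}$, and for~\eqref{eq:on} the bound on $X_{ii}$ was proved in Appendix~\ref{app:apriori}. Since $\Theta\succ0$, all its blocks are bounded.

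We also have $\tr\chi_{ii}\le\kappa$. This is immediate for~\eqref{eq:on}. For~\eqref{eq:off} it follows from
\[
P_{ii}\chi_{ii}=I-\sum_{j:\,ij\in\Omega}\Theta_{ij}C_{ji}\;,
\]
since $P_{ii}\succeq I$ by~\eqref{eq:X0}.

Let $\tilde\Theta(k)=\sum_y\Theta_{0y}e^{\mathrm ik\cdot y}$. Suppose the least eigenvalue $\theta>0$ of $\Theta$ is attained at the wave vector $k_0$, with unit eigenvector $v$. The function $f(k)=v^*\tilde\Theta(k)v$ is a real trigonometric polynomial with second derivatives bounded by $\kappa$. Hence $f(k_0+p)+f(k_0-p)\le2\theta+\kappa|p|^2$. Since $f$ is positive at all wave vectors of the torus, $f(k_0+p)\le2\theta+\kappa|p|^2$ for each such $p$. Using $v^*\tilde\Theta^{-1}v\ge1/f$, and comparing a monotone sum with an integral,
\[
\kappa\ \ge\ \tr\chi_{00}\ \ge\ \frac1{L^d}\sum_p\frac1{f(k_0+p)}
\ \ge\ \int_{[0,\pi]^d}\frac{dp}{(2\pi)^d}\,\frac1{2\theta+\kappa|p|^2}\;.
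\]
For $d\le2$ the integral diverges as $\theta\to0$. So $\theta\ge1/\kappa$, which is $\|\chi\|\le\kappa$. The bound passes to any fixed basis, since the variances of its functions are bounded.

Finally take Ising spins with pair regions and zero field, and a solution with magnetization $m\ne0$. Let $U(m')$ be $F_\lambda/N$ when all magnetizations are set to $m'$, with $\lambda$ and the moments $\Tr[b_R\sigma_i\sigma_j]$ held fixed. For $|m'|\le|m|$ these beliefs are mixtures of $b$ and its spin flip. Their entries are thus at least $1/\kappa$. The multiplier term is quadratic in $m'$, so $|U'''|\le\kappa$ on this interval.

The function $U$ is even and $U'(m)=0$. By Rolle's theorem, $U''$ vanishes somewhere between $-m$ and $m$. On the other hand $U''(m)\ge\theta/(1-m^2)\ge\theta$, by the definition of $P$. Hence $2\kappa|m|\ge\theta$, which gives $m_0$. The constants depend on $\beta$ only through an upper bound on $\omega$, so they are uniform on bounded intervals of $\beta$. \qed

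\end{document}
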